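# Analytic HKM Paths in Semidefinite Programming: No Algebraic Criterion, and PSPACE-Hardness of Approximate Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual HKM direction defines an off-central path through each interior feasible point of a monotone semidefinite linear complementarity problem. Under strict complementarity, Sim and Zhao characterized the paths that are analytic in $\sqrt\mu$ at $\mu=0$ by a condition on the tail of the path, and asked for an algebraic or more practical condition. We give two obstructions, both for strictly feasible, strictly complementary semidefinite programs. First, for a program of order 3 with a unique solution, the starting points of analytic paths meet a line in an infinite discrete set. They satisfy no nontrivial polynomial equation, even near the central path. Second, for programs of order $n$, it is PSPACE-hard to tell whether a given point is within $2^{-n}$ of such a starting point or at distance at least $c_0n^{-6}$ from all of them, where $c_0>0$ is a constant. This holds for points within $O(n^{-6})$ of the central path. The hard instances have nonunique solutions.

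## 1 Introduction.

Fast local convergence of an interior point method is usually traced to the smoothness of the paths it follows as the gap parameter $\mu$ tends to zero. Under strict complementarity, many such paths are analytic at $\mu=0$. Examples are the weighted paths of a monotone linear complementarity problem [18], the central path of a semidefinite program (SDP) [8], and the AHO weighted paths of a monotone semidefinite linear complementarity problem (SDLCP) [13]. The weighted paths studied in [10] are analytic in $\sqrt\mu$. Without strict complementarity, a power substitution restores analyticity of the central path [3] and of the AHO paths near it [11]. All these paths are defined by algebraic equations.

Sim and Zhao [16] instead defined off-central paths as integral curves of a field of search directions. For the dual HKM direction they found an example with both analytic and nonanalytic paths, and an algebraic condition that separates the two kinds. In [17] they treated general strictly complementary problems. They proved that a path is analytic in $\sqrt\mu$ exactly when one off-diagonal block of it, divided by $\mu$, is analytic in $\sqrt\mu$. Analyticity in $\mu$ and the NT direction were later studied in [14, 15].

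To apply the criterion of [17], one must already know the tail of the path. Section 5 of [17] therefore asks for conditions that distinguish analytic from nonanalytic paths. It records that no analogue of the algebraic condition of [16] was obtained, and calls for a more practical criterion. We know of no earlier lower bound for this question. We prove two, for the set $\Omega$ of starting points of analytic paths.

The first says that the algebraic condition does not exist. For one SDP of order 3 with a unique, strictly complementary solution, $\Omega$ is not semialgebraic. Allowing exponentials and logarithms in the condition does not help. Moreover, no nontrivial polynomial equation is even necessary for membership in $\Omega$ near the central path.

The second concerns numerical tests, which ask whether a point is close to $\Omega$. For strictly feasible, strictly complementary SDPs of order $n$, it is PSPACE-hard to distinguish distance at most $2^{-n}$ from inverse polynomial distance. The given point may be required to lie in any fixed inverse polynomial neighborhood of the central path. This is a result about approximate membership, and its instances do not have unique solutions.

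Both results come from one mechanism. The HKM equation carries $X/\mu$ by parallel transport along $Y$. In our examples a path can be analytic only if this matrix arrives at $\mu=0$ aligned with the optimal partition. Analyticity therefore depends on the rotation accumulated along the whole path. In the first example this rotation is unbounded as the starting point varies. In the second it evaluates a quantified Boolean formula.

The hardness proof borrows several ideas. Formulas are encoded by permutations as in Barrington [2], in the succinct form of Cai and Furst [4]. Very small numbers are produced by Khachiyan's repeated squaring; see [12], and [19] for arithmetic circuits in SDP. We read paths on a logarithmic scale, following Allamigeon, Benchimol, Gaubert and Joswig [1]. PSPACE-hardness is known for other path-following processes, including homotopy methods [7] and the simplex method [6].

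Section 2 reformulates the ODE and constructs analytic paths. Section 3 treats the example of order 3, and Section 4 proves hardness. Section 5 lists the questions that remain.

### 1.1 Notation.

We write $X\bullet Y=\operatorname{Tr}(X^TY)$, $\operatorname{sym}U=(U+U^T)/2$ and $[U,V]=UV-VU$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Distances between pairs $(X,Y)$ are measured in the Frobenius norm $\|\cdot\|_F$. The unit vectors are $e_i$. We put $t=\sqrt\mu$ and $\ell=\log(1/\mu)$, and a dot denotes $d/d\ell$.

## 2 Formulation of Off-Central Paths by Parallel Frames.

Consider the SDP

$$\min\ c^Ty\quad\text{subject to}\quad Y=A_0+\sum_i y_iA_i\succeq0, \tag{1}$$

whose multiplier satisfies $A_i\bullet X=c_i$ for $i\ge1$ and $X\succeq0$. Let $\mathcal L$ be the span of the $A_i$, $i\geq1$. Differences of feasible pairs lie in $\mathcal L^\perp\times\mathcal L$, so feasibility together with $XY=0$ is a monotone SDLCP.

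**Assumption 2.1** *There is a feasible pair with $X,Y\succ0$, and a solution with $X^*+Y^*\succ0$.*

**Definition 2.1** *The (dual HKM) path through an interior feasible pair $(X^0,Y^0)$ is the solution of*

$$X'+\operatorname{sym}(XY'Y^{-1})=X/\mu,\qquad (X',Y')\in\mathcal L^\perp\times\mathcal L, \tag{2}$$

*with value $(X^0,Y^0)$ at $\mu=1$. It is called analytic if it extends analytically to $t=0$ as a function of $t$. The set of starting pairs of analytic paths is $\Omega$.*

By [16], the path exists, is unique and stays interior for all $\mu>0$. We do not normalize $X^0\bullet Y^0$, since rescaling $\mu$ does not affect analyticity.

Our matrices $A_i$ are block diagonal. Then so is $Y$, although $X$ need not be. Replacing $X$ by its block diagonal part turns a path into another path with the same $Y$.

Let $B=\ker Y^*$ and $N=B^\perp$. Subscripts $B,N$ refer to this partition. Both subspaces split along the diagonal blocks, as $B=\bigoplus B_j$ and $N=\bigoplus N_j$. Let $E$ be the orthogonal projector onto $B$, and define scaled variables by

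$$X=D_X\tilde XD_X,\quad Y=D_Y\tilde YD_Y,\qquad D_X=E+t(I-E),\quad D_Y=tE+I-E.$$

We use the following results of [17]. Part (a) is its Theorem 3.2. Part (b) is contained in its formulas (22)–(23), Proposition 2.2 and the proof of Proposition 2.4.

**Theorem 2.1** *Let Assumption 2.1 hold.*

*(a) A path is analytic if and only if $Y_{BN}(t^2)/t^2$ extends analytically to $t=0$.*

*(b) For $t\ne0$, the linear constraints are equivalent to $n(n+1)/2$ equations*

$$\mathcal A(t)\tilde X+\mathcal B(t)\tilde Y=q_0 \tag{3}$$

*with coefficients polynomial in $t$. At $t=0$, every solution $(\xi,\eta)$ of the homogeneous system satisfies $\xi\bullet\eta\ge0$. Also, (3) holds at $t=0$ for*

$$\tilde X=\operatorname{diag}(X^\circ_{BB},\xi_{NN}),\qquad \tilde Y=\operatorname{diag}(\eta_{BB},Y^\circ_{NN}), \tag{4}$$

*whenever $(X^\circ,Y^\circ)$ solves the SDLCP and $(\xi,\eta)\in\mathcal L^\perp\times\mathcal L$.*

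Call a curve $L(\ell)$ of invertible matrices a *parallel frame* if $V=2L^{-1}\dot L$ is symmetric, and call $\|V\|$ its *speed*. Such frames describe parallel transport along $LL^T$ in the invariant metric of the positive definite cone. The next lemma refines the conservation of the extreme eigenvalues of $XY/\mu$ proved in [16].

**Lemma 2.1** *Along a path there is a block diagonal parallel frame $L$, equal to $(Y^0)^{1/2}$ at $\ell=0$, such that*

$$LL^T=Y,\qquad L^TXL=\mu W,\qquad W:=(Y^0)^{1/2}X^0(Y^0)^{1/2}.$$

*Conversely, a curve of interior feasible pairs is a path if $L^TXL/\mu$ is constant for a parallel frame with $LL^T=Y$. If $\frac12I\preceq W\preceq2I$, the speed of $L$ is at most $2\sqrt n$.*

*Proof.* Solve $\dot L=\frac12\dot YY^{-1}L$. Then $LL^T$ and $Y$ solve the same linear initial value problem, and $V=L^{-1}\dot YL^{-T}$ is symmetric. The identity

$$(L^TXL)'=L^T\big(X'+\operatorname{sym}(XY'Y^{-1})\big)L$$

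gives the conservation law and its converse.

With $U=L^T\dot XL/\mu$, equation (2) gives $U+\operatorname{sym}(WV)=-W$ and $U\bullet V=0$. Hence

$$\operatorname{Tr}(WV^2)=-\operatorname{Tr}(WV)\le\big(\operatorname{Tr}W\cdot\operatorname{Tr}(WV^2)\big)^{1/2}.$$

It follows that $\frac12\|V\|_F^2\le\operatorname{Tr}W\le2n$. **QED**

The following is a matrix form of a standard estimate for linear programs; compare [1].

**Lemma 2.2** *Let $\frac12I\preceq W\preceq2I$, and let $\mathrm{opt}$ be the value of (1). Then $c^Ty(\mu)\le\mathrm{opt}+2n\mu$. Every feasible $\bar y$ with $c^T\bar y\le\mathrm{opt}+n\mu$ has slack $\bar Y\preceq6nY(\mu)$.*

*Proof.* The gap $X\bullet Y$ is at most $2n\mu$. Also $X\bullet\bar Y=X\bullet Y+c^T(\bar y-y)\le3n\mu$ and $X\succeq\frac\mu2Y^{-1}$. Thus $\operatorname{Tr}(Y^{-1}\bar Y)\le6n$. **QED**

**Lemma 2.3** *Let $L,\bar L$ be parallel frames of speed at most $\sigma$ on $[a,b]$. Put $M=\bar L^{-1}L$, and suppose $\delta:=\|MM^T-I\|\le\frac12$ there. Then*

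$$\|M(b)-M(a)\|\le\delta(a)+\delta(b)+\sigma\int_a^b\delta\,d\ell.$$

*Proof.* The matrix $Q=\frac12(M-M^{-T})=\frac12(MM^T-I)M^{-T}$ has norm at most $\delta$. We have $\dot M=\frac12(MV-\bar VM)$ with $V,\bar V$ symmetric. Therefore $\frac d{d\ell}(M-Q)=\frac12(QV-\bar VQ)$, and integration gives the claim. **QED**

We also need the classical Briot–Bouquet theorem; see [9].

**Theorem 2.2** *Let $\Phi(t,z)$ be analytic near $(0,z_0)$, with $\Phi(0,z_0)=0$. Suppose that no positive integer is an eigenvalue of $\partial_z\Phi(0,z_0)$. Then $tz'=\Phi(t,z)$ has exactly one solution that is analytic at $0$ and has $z(0)=z_0$. If $\Phi$ depends analytically on parameters and these hypotheses persist, the solution depends analytically on them.*

**Proposition 2.1** *Let Assumption 2.1 hold, and let $\Delta$ act as a positive scalar on each $B_j$ and each $N_j$. Then there is a path with $X$ block diagonal that is analytic in $\mu$ at $0$ and satisfies $\tilde X\tilde Y\to\Delta$.*

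*Proof.* The optimal sets are compact. Let $Y^\circ$ maximize $\sum_j\Delta_{N_j}\log\det Y_{N_jN_j}$ over the optimal $Y$, where $\Delta_{N_j}$ is the scalar on $N_j$. Then $\Delta_{NN}(Y^\circ_{NN})^{-1}$ is orthogonal to all elements of $\mathcal L$ supported on $N$. So it equals $\xi_{NN}$ for some $\xi\in\mathcal L^\perp$.

The same maximization over the block diagonal optimal $X$ gives $X^\circ$ with $\Delta_{BB}(X^\circ_{BB})^{-1}=\eta_{BB}$ for some $\eta\in\mathcal L$. Here we use that taking the block diagonal part preserves $\mathcal L^\perp$. Formula (4) now defines a positive definite pair $z_0$ that satisfies (3) at $t=0$ and has $\tilde X\tilde Y=\Delta$.

In scaled variables, with primes denoting $d/dt$, the first equation of (2) becomes

$$t\tilde X'+\operatorname{sym}(\tilde X\,t\tilde Y'\,\tilde Y^{-1})=\operatorname{sym}(\tilde X[E,\tilde Y]\tilde Y^{-1}). \tag{5}$$

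Append $t$ times the derivative of (3). The monotonicity in Theorem 2.1(b) makes the resulting square linear system for $(t\tilde X',t\tilde Y')$ nonsingular near $(0,z_0)$. We obtain $tz'=\Phi(t,z)$, and $\Phi(0,z_0)=0$ because $[E,\tilde Y]=0$ at $z_0$.

Suppose $(\xi,\eta)$ is an eigenvector of $\partial_z\Phi(0,z_0)$ with eigenvalue $k\ge1$. Then $\xi\bullet\eta\ge0$ and

$$k\big(\xi+\operatorname{sym}(\tilde X\eta\tilde Y^{-1})\big)=\operatorname{sym}(\tilde X[E,\eta]\tilde Y^{-1}).$$

Let $|U|^2=\operatorname{Tr}(U^T\tilde XU\tilde Y^{-1})$. At $z_0$, the four parts of the $B,N$ partition are orthogonal for this norm. Pairing the last equation with $\eta$ gives

$$k|\eta|^2\le|\eta_{BN}|^2-|\eta_{NB}|^2.$$

Since $\eta$ is symmetric, this forces $\eta=0$, and then $\xi=0$. So Theorem 2.2 applies. Its solution satisfies (3) and defines an analytic path.

Two operations produce analytic solutions with the same initial value. One takes the block diagonal part of $\tilde X$. The other replaces $t$ by $-t$ in $(X,Y)$, which in scaled variables also conjugates by $2E-I$. By uniqueness, $X$ is block diagonal and $(X,Y)$ is even in $t$. **QED**

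## 3 Nonexistence of an Algebraic Criterion.

In this section we study

$$\min\ y\quad\text{subject to}\quad Y=\begin{pmatrix}y&u&0\\u&1&0\\0&0&1+u\end{pmatrix}\succeq0. \tag{6}$$

The equations for $X$ are $X_{11}=1$ and $2X_{12}+X_{33}=0$. The unique solution is $X^*=\operatorname{diag}(1,0,0)$, $Y^*=\operatorname{diag}(0,1,1)$, and Assumption 2.1 holds. The entries $X_{13},X_{23}$ do not affect $Y(\mu)$. By Theorem 2.1(a), they do not affect membership in $\Omega$, so we first take them to be zero.

Put $d=y-u^2$ and $f=-X_{12}$. The leading block of $Y$ is $GG^T$, where $G=\begin{pmatrix}\sqrt d&u\\0&1\end{pmatrix}$. If $R_\vartheta$ is the rotation through $\vartheta$, then $GR_\vartheta$ is parallel exactly when $2\vartheta'=u'/\sqrt d$.

Let $X_1$ be the leading $2\times2$ block of $X$. By Lemma 2.1, paths are described by constants $m>|h|$ and $w>0$, and an angle $\varphi(t)$, with

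$$G^TX_1G=t^2\begin{pmatrix}m+h\cos\varphi&h\sin\varphi\\h\sin\varphi&m-h\cos\varphi\end{pmatrix},\qquad 2f(1+u)=wt^2,\qquad\varphi'=\frac{u'}{\sqrt d}.$$

Set $r=\sqrt{m+h\cos\varphi}$ and $k=h\sin\varphi/r$. These relations give

$$\sqrt d=tr,\qquad f=u-tk,\qquad u=\tfrac12\Big(tk-1+\sqrt{(1+tk)^2+2wt^2}\Big). \tag{7}$$

Differentiating $(u-tk)(1+u)=wt^2/2$ shows that $u'=tr\varphi'$ is equivalent to

$$t\varphi'=\Phi(t,\varphi):=\frac{k+wt/(1+u)}{r-k_\varphi+rf/(1+u)}. \tag{8}$$

The denominator is positive, because $r-k_\varphi=(r^4+m^2-h^2)/(2r^3)$.

We use $(m,h,w,\varphi_0)$, where $\varphi_0=\varphi(1)$, as coordinates of the starting point. Replacing $(h,\varphi)$ by $(-h,\varphi+\pi)$ gives the same path.

We have $\Phi(0,0)=0$ and $\Phi_\varphi(0,0)=h/m\in(-1,1)$. So (8) has a unique solution that is analytic at $0$ and vanishes there. Let $\Theta(m,h,w)$ be its value at $t=1$. This is an analytic function on $\{m>|h|,\ w>0\}$.

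**Lemma 3.1** *If $\varphi_0\equiv\Theta(m,h,w)$ or $\varphi_0\equiv\pi+\Theta(m,-h,w)$ modulo $2\pi$, then the starting point lies in $\Omega$. For $h\ne0$ the converse holds.*

*Proof.* An analytic $\varphi$ gives an analytic path by (7). Conversely, an analytic path has $u=O(t^2)$ by Theorem 2.1(a). Then $k=(u-f)/t$ is analytic in $t$ and vanishes at $0$. For $h\neq0$, the zeros of $k$ as a function of $\varphi$ are the multiples of $\pi$, and they are simple. Hence $\varphi$ is analytic at $0$, with $\varphi(0)\in\pi\mathbb Z$. Uniqueness in Theorem 2.2 completes the proof. **QED**

**Lemma 3.2** *For fixed $m>|h|$ and $w>0$, we have $\Theta(\epsilon^2m,\epsilon^2h,w)\to\infty$ as $\epsilon\downarrow0$.*

*Proof.* The solution defining $\Theta$ has $\varphi'(0)=\Phi_t(0,0)/(1-h/m)>0$. Since $\Phi(t,0)>0$ for $t>0$, it stays positive.

For the scaled parameters, $r$, $k$ and $k_\varphi$ are $O(\epsilon)$ uniformly in $\varphi$. On $\frac12\le t\le1$, both $u$ and $f$ tend uniformly to $\frac12(\sqrt{1+2wt^2}-1)$. On that interval the numerator of (8) is therefore bounded below by a positive constant, while the denominator is $O(\epsilon)$. So $\varphi(1)\ge\varphi(1)-\varphi(\frac12)\to\infty$. **QED**

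We can now prove the main theorem of this section.

**Theorem 3.1** *The following hold for problem (6).*

*(a) The values $s>0$ for which the interior feasible pair*

$$X^0=\begin{pmatrix}1&-1&0\\-1&1+s&0\\0&0&2\end{pmatrix},\qquad Y^0=\begin{pmatrix}1+2s&1&0\\1&1&0\\0&0&2\end{pmatrix}$$

*lies in $\Omega$ form an infinite discrete set. Hence $\Omega$ is not semialgebraic, and is not definable in any o-minimal expansion of the real field.*

*(b) Let $\mathcal U$ be a neighborhood of any point of the central path. A polynomial that vanishes on $\Omega\cap\mathcal U$ vanishes on all feasible pairs.*

*Proof.* (a) The pair has coordinates $(3s/2,s/2,4,0)$. The functions $\Theta(3s/2,\pm s/2,4)$ are analytic for $s>0$ and tend to infinity as $s\downarrow0$. Lemma 3.1 gives the first claim. A definable subset of a line has finitely many components, which gives the second.

(b) Let $p$ be such a polynomial. Let $\Psi(m,h,w,\varphi_0,x)$ be the solution of the linear constraints with the indicated coordinates and $(X_{13},X_{23})=x$. Central points have $m=w$, $h=0$ and $x=0$. The analytic function

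$$p\big(\Psi(m,h,w,\Theta(m,h,w),x)\big)$$

vanishes near one such parameter value. It therefore vanishes on the whole connected set $\{m>|h|,\ w>0\}\times\mathbb R^2$.

Now fix any $(m,h,w,\varphi_0,x)$. By (7), the function $\epsilon\mapsto p(\Psi(\epsilon^2m,\epsilon^2h,w,\varphi_0,x))$ is analytic for $\epsilon>0$ and extends analytically to $0$. By Lemma 3.2, $\Theta(\epsilon^2m,\epsilon^2h,w)\equiv\varphi_0$ modulo $2\pi$ along a sequence $\epsilon\downarrow0$. The function vanishes on this sequence, hence also at $\epsilon=1$. Thus $p$ vanishes at all interior feasible pairs, and these are dense among feasible pairs. **QED**

**Remark 3.1** The real field with the exponential and all restricted analytic functions is o-minimal [5]. So $\Omega$ cannot be described by a finite formula built from polynomial inequalities, $\exp$, $\log$, $\arctan$ and real quantifiers.

## 4 Hardness of Approximate Recognition.

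We first encode a formula in the rotation around a polygon of $5\times5$ matrices. For positive definite $P_1,\dots,P_m$ with $P_1=P_m=I$, define

$$F_1=I,\qquad F_{k+1}=F_k\big(F_k^{-1}P_{k+1}F_k^{-T}\big)^{1/2}. \tag{9}$$

Then $F_kF_k^T=P_k$. We call the orthogonal matrix $F_m$ the *holonomy* of the polygon.

**Lemma 4.1** *There is a fixed finite set $\Sigma\ni I$ of rational positive definite $5\times5$ matrices with the following property. From a quantified Boolean formula one can construct, in polynomial time, a number $T=2^q\geq4$ and a Boolean circuit computing $k\mapsto P_k\in\Sigma$ for $1\le k<T$. We have $P_1=P_{T-1}=I$. The holonomy $\Gamma$ equals $I$ if the formula is true, and satisfies $\Gamma_{11}=\frac12$ if it is false.*

*Proof.* We recall the argument of [2, 4]. The negation of the formula is the value of a complete binary NAND tree of polynomial depth, whose leaves are computable in polynomial time. To each node $x$ and 5-cycle $\sigma$ we attach a word $w(x,\sigma)$ of even permutations. Its product is $\sigma$ if $x$ is true and $1$ otherwise.

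A leaf gets a single letter. For a node with children $x',x''$, choose 5-cycles with $\sigma_1\sigma_2\sigma_1^{-1}\sigma_2^{-1}=\sigma^{-1}$, as in [2], and take

$$w(x',\sigma_1)\,w(x'',\sigma_2)\,w(x',\sigma_1^{-1})\,w(x'',\sigma_2^{-1})\,\sigma.$$

Use $\sigma=(1\,2\,3\,4\,5)$ at the root. Any given letter can be found in polynomial time by descending the tree.

Next let

$$G_1=\begin{pmatrix}1&0\\0&7\end{pmatrix},\qquad G_2=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad R=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$

The matrix $G_1G_2R=\frac1{\sqrt2}\begin{pmatrix}3&7\\7&21\end{pmatrix}$ is positive definite. So for the triangle $I,G_1^{-2},G_2^2,I$, recursion (9) gives $I,G_1^{-1},G_2R,R$. Embed this triangle in each coordinate plane, with the identity on the complement, and let $\Sigma$ be the set of all vertices.

Concatenating polygons multiplies their holonomies in reverse order, and repeating a vertex has no effect. The attainable holonomies thus form the group generated by the coordinate rotations through $\pi/4$. This group contains the quarter turns, hence every even permutation matrix $\Pi$. It also contains an $R_0$ with $R_0e_1=(e_1+e_2)/\sqrt2$.

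Fix polygons of a common length for the 60 matrices $R_0^T\Pi R_0$. Substitute them for the letters, in reverse order, and pad with copies of $I$. If the formula is true, then $\Gamma=I$. Otherwise $\Gamma_{11}=\frac12(e_1+e_2)^T(e_2+e_3)=\frac12$. **QED**

Append the singular vertex $P_T=P_*:=\operatorname{diag}(0,1,1,1,1)$, and put $\Sigma_*=\Sigma\cup\{P_*\}$. Let $\operatorname{cl}(x)=\min(1,\max(0,x))$. For $P\in\Sigma_*$ and $1\le\tau\le T$, define

$$f_P(\tau)=\operatorname{cl}\big(4\operatorname{dist}(\tau,\{k:P_k=P\})-2\big),$$

with $f_P=1$ if $P$ does not occur. At each $\tau\in[k,k+1]$, one of $f_{P_k},f_{P_{k+1}}$ is zero, and $f_P=1$ for $P\notin\{P_k,P_{k+1}\}$. At $\tau=k$, we have $f_P=1$ for all $P\ne P_k$.

**Lemma 4.2** *In polynomial time one can construct a dyadic number $0<\lambda\le\frac14$ and a circuit with inputs $0,\alpha,\gamma$ and binary gates $\min$, $\max$ and arithmetic mean, with the following property. For $\alpha\ge0$, $\gamma=\tau\alpha$ and $1\le\tau\le T$, its outputs are*

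$$g+\lambda\alpha f_P(\tau)\quad(P\in\Sigma_*),\qquad\text{where }g=(\alpha+\gamma)/4.$$

*Proof.* We first compute $f_P$ from $1$ and $\tau$ by addition, negation, halving and maximum.

For $i\in\{0,1\}$, start from $x=(\tau-i)/2$. For $j=q,\dots,0$, put $b_j=\operatorname{cl}(4(x-2^j)+\frac52)$ and replace $x$ by $x-2^jb_j$. If $|\tau-k|\le\frac34$ for an integer $k$ of parity $i$, then the $b_j$ are exactly the digits of $(k-i)/2$. Simulating Boolean gates by $\min$, $\max$ and $1-x$, we obtain $\chi_{P,i}\in[0,1]$. In the case just described, it is $0$ if $P_k=P$ and $1$ otherwise.

Starting from $x=\tau$, the folds $x\mapsto|x-2^j|$ for $j=q-1,\dots,0$ compute the distance $m_1$ from $\tau$ to the odd integers. With $m_0=1-m_1$,

$$f_P=\min_{i=0,1}\max\big(\chi_{P,i},\operatorname{cl}(4m_i-2)\big).$$

Replacing the inputs $(1,\tau)$ by $(\alpha,\gamma)$ multiplies every value by $\alpha$.

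To obtain the required gates, represent each value $x$ by a pair $(g+2^{-j}x,\,g-2^{-j}x)$. Repeated means of $0,\alpha,\gamma$ give $g$, and represent the inputs with $j=2$. Averaging a pair with $g$ raises $j$ by one, or equivalently halves $x$. Negation swaps the two entries. For pairs with equal $j$, entrywise means represent the sum with exponent $j+1$. The maximum of the first entries and the minimum of the second represent the maximum. Finally, bring all outputs to a common $j$ and put $\lambda=2^{-j}$. **QED**

We now define the SDP. Fix an integer $\kappa\ge6$. Let $K$ be an integer chosen below, and put $J=K+q$. The variables are

- $a_1,\dots,a_{J+1}$, $b_1,\dots,b_J$ and $s$;
- one variable $u$ for each gate of Lemma 4.2, the outputs being called $u_P$;
- $z_P$ for $P\in\Sigma_*$, and $v=(0,v_2,\dots,v_5)^T$.

The circuit inputs $0,\alpha,\gamma$ are represented by $1,a_K,a_J$ respectively. We minimize $a_1+\dots+a_{J+1}+b_J$ subject to the following constraints, each inequality being one diagonal block.

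**(C1)** Every variable other than the $v_j$ lies in $[0,1]$.

**(C2)** $\begin{pmatrix}a_k&a_{k-1}\\a_{k-1}&1\end{pmatrix}\succeq0$ and $\begin{pmatrix}b_k&b_{k-1}\\b_{k-1}&1\end{pmatrix}\succeq0$, where $a_0=\frac14$ and $b_0=\frac{1+s}4$.

**(C3)** For a gate $u$ with inputs $u',u''$: if it is a maximum, $u\le2u'$ and $u\le2u''$; if a minimum, $u\le u'+u''$; if a mean, $\begin{pmatrix}2u'&u\\u&u''\end{pmatrix}\succeq0$.

**(C4)** $z_P\le2u_P$ for $P\in\Sigma_*$, and $z_P\le2s$ for $P\in\Sigma$.

**(C5)** $a_{J+1}\pm v_j\ge0$ for $j=2,\dots,5$.

**(C6)** $S:=\sum_{P\in\Sigma_*}\zeta_PP+\varepsilon(e_1v^T+ve_1^T)\succeq0$, where $\zeta_I=z_I$ and $\zeta_P=\varepsilon z_P$ for $P\ne I$.

**(C7)** $n_1$ copies of $1+\rho^T(y-y^0)/n_1\ge0$, where $y$ is the vector of all variables.

Here $n$ is the total order, $\varepsilon=2^{-n^2}$ and $h=n^{-\kappa}$. The point $y^0$ has $v=0$ and all other entries $\frac14$, and $Y^0$ is its slack. Put

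$$\Delta_S=(1-h)I+5h\,e_1e_1^T.$$

Let $X^0$ be block diagonal, equal to $4\Delta_S$ on the block $S$ and to the inverse of the corresponding block of $Y^0$ elsewhere.

Define $\rho_i$ as $c_i$ minus the contribution of (C1)–(C6) to $A_i\bullet X^0$. The blocks (C7) contribute exactly $\rho_i$, so $X^0$ is feasible. The entries of $\rho$ belonging to $v$ vanish. If $n_0$ is the order of (C1)–(C6), then $\|\rho\|_1\le C_1n_0$ for an absolute integer $C_1$, independently of $\varepsilon,h\in(0,1)$. Take $n_1=2C_1n_0$. Then (C1) implies that (C7) holds strictly.

The order $n$ grows linearly with $K$. We can therefore choose a polynomially bounded $K$ such that $n$ exceeds any prescribed constant and

$$H:=2^K\log4\quad\text{satisfies}\quad\lambda H\ge n^3. \tag{10}$$

Note that $TH\le e^n$. The construction takes polynomial time. The eigenvalues of $X^0$ and $Y^0$ lie between two positive absolute constants.

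For the rest of this section, $C$ and the constants in $O(\cdot)$ are absolute. The symbol $\nu$ denotes a bound $e^{-cn^2}$, where the absolute constant $c>0$ may change from line to line. Thus $\nu$ absorbs factors $e^{O(n)}$, such as $TH$. Both $\sqrt\varepsilon$ and $\varepsilon^{-1}e^{-\lambda H}$ are at most $\nu$.

**Lemma 4.3** *The program satisfies Assumption 2.1. In the block $S$, the subspace $B$ is spanned by $e_1$.*

*Proof.* Put $a_k^*=4^{-2^k}$. Define $y^*$ by $a_k=b_k=a_k^*$, $s=0$, $v=0$ and $z_P=0$ for $P\in\Sigma$. Choose the gate variables and $z_{P_*}$ positive, and successively so small that their constraints hold strictly.

The singular blocks are those of (C2), the block $S$, and the scalars $s$, $z_P$ and $2s-z_P$ for $P\in\Sigma$. Each has a kernel spanned by one vector $\xi_j$. It suffices to write $c^T(y-y^*)$ as a combination of all the affine functions $\xi_j^TY_j(y)\xi_j$ with coefficients $x_j>0$. The blocks $x_j\xi_j\xi_j^T$ then form a strictly complementary multiplier.

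For the first chain in (C2), these functions are

$$(a_k-a_k^*)-2a_{k-1}^*(a_{k-1}-a_{k-1}^*),$$

and likewise for the second. By induction, $c^T(y-y^*)$ is a positive combination of all the chain functions and $s$. Finally, $S_{11}=\sum_{P\in\Sigma}c_Pz_P$ with $c_P>0$, and

$$s+S_{11}+\sum_{P\in\Sigma}\big((c_P+1)(2s-z_P)+z_P\big)$$

is a positive multiple of $s$. **QED**

From now on, consider any path of this program with $\|W-I\|\le5h$. For $\ell\ge0$ put $\alpha=\min(\ell,H)$, $\gamma=\min(\ell,TH)$ and $\tau=\gamma/\alpha$, with $\tau=1$ at $\ell=0$. As before $g=(\alpha+\gamma)/4$, so $g\le\ell/2$.

**Lemma 4.4** *Up to additive errors $O(n)$, uniformly in $\ell\ge0$,*

$$\begin{aligned}-\log a_{J+1}&=\min(\ell,2TH),\\ -\log z_{P_*}&=g+\lambda\alpha f_{P_*}(\tau),\\ -\log z_P&=\max\big(g+\lambda\alpha f_P(\tau),\ \ell-TH\big)\qquad(P\in\Sigma).\end{aligned}$$

*Proof.* Feasibility gives $a_k\ge a_k^*$ and $b_J\ge(1+s)a_J^*$. So Lemma 2.2 yields $a_k\le a_k^*+2n\mu$ and $s\le\min(1,2n\mu/a_J^*)$. After taking negative logarithms, (C3) bounds each gate variable from below by the value of that gate on its inputs, with a loss of at most $\log2$. Constraints (C4) act in the same way. This proves the upper bounds on the variables.

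For the lower bounds, take

$$\bar a_k=a_k^*+\mu/4,\qquad\bar s=2^{-J-1}\min(1,\mu/a_J^*),\qquad\bar b_k=\big((1+\bar s)/4\big)^{2^k},\qquad\bar v=0.$$

At maximum, minimum and mean gates, let $\bar u$ be respectively the minimum, maximum and geometric mean of the inputs. Put $\bar z_{P_*}=\bar u_{P_*}$, and $\bar z_P=\min(\bar u_P,\bar s)$ for $P\in\Sigma$.

This point is feasible and has the stated magnitudes. Since $\bar b_J\le a_J^*+\mu$, its objective value is at most $\mathrm{opt}+n\mu$. Lemma 2.2, applied to the blocks (C1), gives $y_i\ge\bar y_i/(6n)$. **QED**

Let $L$, $X_S$ and $W_S$ now denote the blocks belonging to $S$ in Lemma 2.1. That lemma bounds both the speed of $L$ and each $|\dot z_P/z_P|$ by $2\sqrt n$. Put $\ell_1=(T-1)H$.

**Proposition 4.1** *At $\ell=0$ we have $S=z_I(I+O(\nu))$. At $\ell=\ell_1$ we have $L=\sqrt{z_I}\,(\Gamma+O(\nu))$.*

*Proof.* On $[0,H]$ let $\bar L=\sqrt{z_I}\,I$. On $[kH,(k+1)H]$, for $1\le k\le T-2$, let

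$$\bar L=F_k\Big(\sum_{P\in\{P_k,P_{k+1}\}}\zeta_PF_k^{-1}PF_k^{-T}\Big)^{1/2}.$$

The sum has at most two terms, and one is a multiple of $I$. So $\bar L$ is a parallel frame of speed at most $2\sqrt n$ on each interval.

We claim that $\|S-\bar L\bar L^T\|\le\nu\lambda_{\min}(\bar L\bar L^T)$. By (C5) and Lemma 4.4, $\|v\|\le e^{-\ell+O(n)}$. On $[0,H]$ we have $\tau=1$, so all omitted terms have norm at most $\varepsilon e^{O(n)}z_I$. On the other intervals $\tau=\ell/H$. There $\lambda_{\min}(\bar L\bar L^T)\ge\varepsilon e^{-g-O(n)}$, while the omitted terms have norm at most $e^{-g-\lambda H+O(n)}$. The claim follows from (10).

For the same reason, at $\ell=kH$ the one-sided values of $\bar L$ equal $\sqrt{\zeta_{P_k}}F_k(I+O(\nu))$. The matrix $\bar L^{-1}L$ starts at $I+O(\nu)$. It changes by at most $\nu$ at each junction, and by at most $\nu$ on each interval by Lemma 2.3. There are fewer than $e^n$ intervals, and $F_{T-1}=\Gamma$. **QED**

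The next proposition connects this rotation with the criterion of [17]. Let $w_j^\pm$ be the diagonal entries of $W$ belonging to (C5), and put $\theta=\max_j|w_j^+-w_j^-|$. Then $\theta\le10h$.

**Proposition 4.2** *Suppose that $Y_{BN}/\mu$ is bounded as $\mu\to0$. Then there is an orthogonal matrix $\Gamma_\infty$ with*

$$\|\Gamma_\infty-\Gamma\|\le\nu+Cn^{5/2}\sqrt\theta$$

*such that $e_1$ is an eigenvector of $\Gamma_\infty W_S\Gamma_\infty^T$, with eigenvalue $\lim_{\mu\to0}(X_SS)_{11}/\mu$.*

*Proof.* We work on $[\ell_1,\infty)$. Put $d_1=S_{11}$, $d_2=\zeta_I+\zeta_{P_*}$ and $D=\operatorname{diag}(d_1,d_2,d_2,d_2,d_2)^{1/2}$. Each $d_i$ is a nonnegative combination of the $z_P$, so $D$ is a parallel frame of speed at most $2\sqrt n$. Define

$$M=D^{-1}L,\qquad\hat v=\frac{\varepsilon v}{\sqrt{d_1d_2}},\qquad\hat a=\frac{\varepsilon a_{J+1}}{\sqrt{d_1d_2}},$$

$$\hat X=DX_SD/\mu=M^{-T}W_SM^{-1},\qquad\hat S=MM^T=I+e_1\hat v^T+\hat ve_1^T+\hat R.$$

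The last equation defines $\hat R$. Let $\delta=\|\hat S-I\|$. Constraint (C5) gives $\|\hat v\|\le2\hat a$.

*Step 1: magnitudes.* Here $\tau\ge T-1$, so $f_P=1\ge f_I$ for $P\in\Sigma\setminus\{I\}$. Hence $\zeta_P\le\varepsilon e^{O(n)}z_I$ for these $P$. They are the only terms contributing to $\hat R$, and $\hat R_{11}=0$. Therefore

$$d_1=z_I(1+O(\nu)),\qquad\|\hat R\|\le\varepsilon e^{O(n)}\sqrt{z_I/d_2}.$$

For $\ell\le2TH$, Lemma 4.4 gives $\hat a\le a_{J+1}/z_I\le e^{-H/4+O(n)}$. For $\ell\ge2TH$, the number $g=(T+1)H/4$ is constant, and the lemma gives

$$d_1=e^{TH-\ell+O(n)},\qquad d_2=\varepsilon e^{-g+O(n)},\qquad\hat a=e^{(\ell-\ell_c)/2+O(n)},$$

where $\ell_c=5TH-g+\log(1/\varepsilon)$. Set $\ell_\pm=\ell_c\pm n^2$ and $\psi(\ell)=\min(1,e^{-(\ell-\ell_+)/2})$. The estimates above imply

$$\|\hat R\|\le\nu\psi\ \text{ and }\ \min(1,1/\hat a)\le\psi\ \text{ on }[\ell_1,\infty),\qquad\delta\le\nu\ \text{ on }[\ell_1,\ell_-]. \tag{11}$$

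At $\ell_1$ we have $D=\sqrt{z_I}(I+O(\nu))$. Proposition 4.1 and Lemma 2.3 now give

$$M(\ell_-)=\Gamma+O(\nu). \tag{12}$$

*Step 2: the equations for $v$.* The entries of $\rho$ belonging to $v$ vanish, so the linear equation on $X$ associated with $v_j$ reads

$$2\hat X_{1j}=\frac{w_j^-}{\hat a-\hat v_j}-\frac{w_j^+}{\hat a+\hat v_j}. \tag{13}$$

The right side increases with $\hat v_j$, and has absolute value at most $\theta/\hat a$ at $\hat v_j=0$. Thus $\hat v^T\hat Xe_1\ge-\theta\|\hat v\|/\hat a$.

Let $\omega=(I-e_1e_1^T)\hat X\hat Se_1$. Whenever $\delta\le\frac12$, we have $\frac13I\preceq\hat X\preceq4I$, and so

$$\hat v^T\omega=\hat v^T\hat X(e_1+\hat v+\hat Re_1)\ge\|\hat v\|\Big(\tfrac13\|\hat v\|-\theta/\hat a-4\|\hat R\|\Big).$$

Combine this with $\|\hat v\|\le2\hat a$, with $\min(\hat a,\theta/\hat a)\le\sqrt\theta\min(1,1/\hat a)$, and with (11). We obtain

$$\delta\le3\|\omega\|+(\nu+3\sqrt\theta)\psi. \tag{14}$$

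Since $\hat X\hat S-I=M^{-T}(W_S-I)M^T$, we also have $\|\omega\|\le10h$. So $\delta\le\frac12$ implies $\delta\le\frac14$. By continuity, $\delta\le\frac14$ and (14) hold on all of $[\ell_1,\infty)$.

*Step 3: the tail.* By hypothesis, $S_{1j}/\mu$ is bounded for $j\ge2$. By Step 1, $\delta/\sqrt\mu$ is then bounded, with a bound that depends on the path. Hence $\Lambda=\sup_{\ell\ge\ell_-}\delta/\psi$ is finite.

For $\ell\ge\ell_-$ we have $\int_\ell^\infty\psi\le(2n^2+2)\psi(\ell)$. Lemma 2.3 shows that $M$ tends to an orthogonal matrix $\Gamma_\infty$, with

$$\|M(\ell)-\Gamma_\infty\|\le Cn^{5/2}\Lambda\psi(\ell)\qquad(\ell\ge\ell_-). \tag{15}$$

As $\hat a\to\infty$, equation (13) gives $\hat X_{1j}\to0$ for $j\geq2$. So $e_1$ is an eigenvector of $\lim\hat X=\Gamma_\infty W_S\Gamma_\infty^T$. Its eigenvalue is the limit of $(\hat X\hat S)_{11}=(X_SS)_{11}/\mu$. It follows that

$$\|\omega\|\le\|M^{-T}(W_S-I)M^T-\Gamma_\infty(W_S-I)\Gamma_\infty^T\|\le Ch\|M-\Gamma_\infty\|.$$

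Inserting this and (15) into (14) gives $\Lambda\le Chn^{5/2}\Lambda+\nu+3\sqrt\theta$. Since $Chn^{5/2}\le\frac12$, we get $\Lambda\le\nu+6\sqrt\theta$. Now (12) and (15) complete the proof. **QED**

We arrive at the main theorem of the paper.

**Theorem 4.1** *There is an absolute constant $c_0>0$ such that, for each fixed integer $\kappa\ge6$, the following promise problem is PSPACE-hard under polynomial-time many-one reductions.*

*The input is a rational SDP of order $n$, with diagonal blocks of order at most 5, that satisfies Assumption 2.1, together with a rational interior feasible pair satisfying $\|X^0Y^0-I\|_F\le5n^{-\kappa}$. One must distinguish between the following cases.*

*(a) Some interior feasible pair within distance $2^{-n}$ of $(X^0,Y^0)$ lies in $\Omega$, and its path is even analytic in $\mu$ at $0$.*

*(b) No interior feasible pair within distance $c_0n^{-\kappa}$ of $(X^0,Y^0)$ lies in $\Omega$, and $dY/d\mu$ is unbounded near $0$ on the path through each such pair.*

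*Proof.* Deciding quantified Boolean formulas is PSPACE-complete, and we use the program constructed above. Let $\Delta$ equal $\Delta_S$ on the block $S$ and $I$ elsewhere. Then $X^0Y^0=\Delta+O(\nu)$ and $\|\Delta-I\|_F=\sqrt{20}\,h$, so the input is admissible.

Suppose the formula is false. Take any interior feasible pair within $c_0h$ of $(X^0,Y^0)$. Its matrix $W$ is $\Delta+O(c_0h)$, so $\|W-I\|\le5h$ if $c_0$ is small.

Assume that $Y_{BN}/\mu$ is bounded on its path. Since $\theta\le10n^{-6}$, Proposition 4.2 gives $\Gamma_\infty=\Gamma+O(n^{-1/2})$. The unit vector $\xi=\Gamma_\infty e_1$ therefore has $\xi_1=\frac12+O(n^{-1/2})$, and

$$\Gamma_\infty W_S\Gamma_\infty^T=(1-h)I+5h\,\xi\xi^T+O(c_0h).$$

The part of the first column orthogonal to $e_1$ has norm at least $5h\xi_1\sqrt{1-\xi_1^2}-Cc_0h$. This is positive for small $c_0$ and large $n$, which contradicts Proposition 4.2.

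So $Y_{BN}/\mu$ is unbounded, and the path is not analytic by Theorem 2.1(a). Since $Y_{BN}\to0$, the derivative $dY/d\mu$ is unbounded. This is case (b).

Suppose the formula is true. Take the path of Proposition 2.1 for $\Delta$, which is analytic in $\mu$. Each block of $XY/\mu$ has constant spectrum and is similar to the corresponding block of $\tilde X\tilde Y$. Hence $W$ is the identity outside $S$, so $\theta=0$. Also $W_S=(1-h)I+5h\,\xi\xi^T$ for some unit vector $\xi$, and $(X_SS)_{11}/\mu\to1+4h$.

Proposition 4.2 gives $\Gamma_\infty\xi=\pm e_1$ and $\Gamma_\infty=I+O(\nu)$. Thus $W_S=\Delta_S+O(\nu)$.

Let $(X,Y)$ be the point of this path at $\mu=1$. Outside $S$ we have $X_j=Y_j^{-1}$. By Proposition 4.1 and Lemma 4.4,

$$S=z_I(I+O(\nu)),\qquad X_S=z_I^{-1}(\Delta_S+O(\nu)),\qquad e^{-O(n)}\le z_I\le1.$$

The identity $(X-X^0)\bullet(Y-Y^0)=0$ becomes

$$\sum_{j\ne S}\operatorname{Tr}\big(Y_j^{-1}Y_j^0+(Y_j^0)^{-1}Y_j-2I\big)+5\Big(4z_I+\frac1{4z_I}-2\Big)=O(\nu).$$

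The left side is a sum of nonnegative terms $x+1/x-2$, where $x$ is $4z_I$ or an eigenvalue of some $(Y_j^0)^{-1}Y_j$. Every such $x$ is therefore within $\nu$ of $1$. So $(X,Y)$ lies within $\nu\le2^{-n}$ of $(X^0,Y^0)$. This is case (a). **QED**

**Remark 4.1** The same instances prove hardness if analyticity in $\sqrt\mu$ is replaced by analyticity in $\mu$, or by boundedness of the first derivative in $\mu$. Exchanging $X$ and $Y$ gives Theorems 3.1 and 4.1 for the primal HKM direction.

## 5 Conclusion and Future Directions.

The criterion of [17] cannot in general be replaced by an algebraic condition on the starting point. This fails already in order 3, with a unique and strictly complementary solution. Unless P = PSPACE, it also cannot be replaced by a polynomial-time test for approximate membership, even close to the central path.

Our hard instances have nonunique solutions, and their computation takes place at doubly exponentially small values of $\mu$. The theorem therefore says nothing against efficient approximate solution of these programs. The following questions remain.

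1. Does hardness near the central path persist for problems with a unique, nondegenerate solution?
2. Is approximate membership in $\Omega$ decidable in polynomial space?
3. Is exact membership of a rational point in $\Omega$ decidable?

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2(2018), pp. 140–178.

[2] D.A. Barrington, *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, Journal of Computer and System Sciences, 38(1989), pp. 150–164.

[3] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257.

[4] J.-Y. Cai and M. Furst, *PSPACE survives constant-width bottlenecks*, International Journal of Foundations of Computer Science, 2(1991), pp. 67–76.

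[5] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel Journal of Mathematics, 85(1994), pp. 19–56.

[6] J. Fearnley and R. Savani, *The complexity of the simplex method*, Proceedings of STOC 2015, pp. 201–208.

[7] P.W. Goldberg, C.H. Papadimitriou and R. Savani, *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions*, ACM Transactions on Economics and Computation, 1(2013), No. 2.

[8] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European Journal of Operational Research, 143(2002), pp. 311–324.

[9] K. Iwasaki, H. Kimura, S. Shimomura and M. Yoshida, *From Gauss to Painlevé*, Vieweg, 1991.

[10] Z. Lu and R.D.C. Monteiro, *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM Journal on Optimization, 15(2004), pp. 348–374.

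[11] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080.

[12] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM Journal on Optimization, 34(2024).

[13] M. Preiß and J. Stoer, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Mathematical Programming, 99(2004), pp. 499–520.

[14] C.-K. Sim, *On the analyticity of underlying HKM paths for monotone semidefinite linear complementarity problems*, Journal of Optimization Theory and Applications, 141(2009), pp. 193–215.

[15] C.-K. Sim, *Asymptotic behavior of underlying NT paths in interior point methods for monotone semidefinite linear complementarity problems*, Journal of Optimization Theory and Applications, 148(2011), pp. 79–106.

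[16] C.-K. Sim and G. Zhao, *Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem*, Mathematical Programming, 110(2007), pp. 475–499.

[17] C.-K. Sim and G. Zhao, *Asymptotic behavior of Helmberg–Kojima–Monteiro (HKM) paths in interior-point methods for monotone semidefinite linear complementarity problems: general theory*, Journal of Optimization Theory and Applications, 137(2008), pp. 11–25. Statement and equation numbers refer to the preprint of October 22, 2005.

[18] J. Stoer and M. Wechs, *On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems*, Numerische Mathematik, 81(1999), pp. 631–645.

[19] S.P. Tarasov and M.N. Vyalyi, *Semidefinite programming and arithmetic circuit evaluation*, arXiv:cs/0512035.
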